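\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\sym}{sym}

\title{On Isometric Embedding with Deep Trigonometric Networks: Linear Dimension for Every H\"older Exponent Below One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A closed Riemannian $n$-manifold has a $C^1$ isometric embedding in $\R^{2n}$, while a $C^{1,1}$ isometric embedding generally needs order $n^2$ dimensions. Between the two, K\"all\'en obtained $C^{1,\alpha}$ embeddings for every $\alpha<1$, but his method and its refinements use at least order $n^2$ dimensions. We prove that $16n/(1-\alpha)$ dimensions suffice. The embedding dimension is therefore linear in $n$ for every fixed $\alpha<1$, and becomes quadratic only at $\alpha=1$. We also obtain $C^{1,\alpha}$ isometric embeddings in $\R^{2n}$ for all $\alpha<1/49$, whatever the value of $n$. The embeddings are deep trigonometric networks with bottlenecks. Each layer has enough sine and cosine features to express an arbitrary metric defect, and the features are gated so that a bottleneck of width $4n$ transmits their metric exactly.
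\end{abstract}

\section{Introduction}

Seventy years after Nash's two embedding theorems, the passage from one to the other is only partly understood. A closed Riemannian $n$-manifold has a $C^1$ isometric embedding in $\R^{2n}$ \citep{nash54,kuiper55}. It also has a smooth one \citep{nash56}, but then order $n^2$ dimensions are needed in general. The classes $C^{1,\alpha}$ lie in between, and the relation between the exponent and the ambient dimension is a long-standing problem; see \citet{gromov17} for a survey. \citet{kallen78} reached every $\alpha<1$ in high codimension. To our knowledge, every construction that keeps $\alpha$ fixed as $n$ grows has used at least order $n^2$ dimensions, and the exponents known in dimension $O(n)$ decay like $1/n$.

The quadratic count has a simple origin. A metric has $n(n+1)/2$ components, and Nash's method corrects each of them by its own oscillation. Oscillations added at the same time occupy separate normal directions. Oscillations added one after another can share a direction, but their frequencies must increase and regularity is lost.

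A different bookkeeping appears in the study of deep Gaussian processes. \citet{lu22}, following \citet{cutajar17}, represent such a process by layers ${\bf W}\Phi(\Omega{\bf x})$, where $\Phi$ is a wide array of cosine and sine doublets and ${\bf W}$ maps it to a narrow bottleneck. The doublets make the second-order statistics independent of the phase, and the number of features is decoupled from the dimension of the output. Nash's oscillation is such a layer with no bottleneck. This suggests keeping all of his features and paying only for a narrow output.

In this paper we carry out this plan. Let $N_\alpha(n)$ be the least $N$ such that every closed smooth Riemannian $n$-manifold has a $C^{1,\alpha}$ isometric embedding in $\R^N$. There are three contributions. (i) Bottleneck: a layer with output dimension $4n$ reproduces an arbitrary metric defect to second order, up to a tangential correction. (ii) Linear dimension: stacking these layers gives
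\[
n<N_\alpha(n)\le\frac{16\,n}{1-\alpha}\qquad(0<\alpha<1),
\]
which determines the order of growth in $n$ for every such $\alpha$. In contrast, $N_1(n)\ge n(n-1)/6$. The embeddings approximate any short map, and metrics of class $C^\beta$ are allowed in K\"all\'en's range $\alpha<\beta/2$. (iii) Whitney's dimension: $N_\alpha(n)\le 2n$ for every $\alpha<1/49$.

Sec.~\ref{sec:background} fixes notation and recalls the results we use. The single layer is built in Sec.~\ref{sec:shallow}, and the deep network and the main theorem are in Sec.~\ref{sec:deep}. Sec.~\ref{sec:whitney} treats $\R^{2n}$ and Sec.~\ref{sec:endpoint} the endpoint $\alpha=1$. Earlier work and the sources of our techniques are discussed in Sec.~\ref{sec:related}, and Sec.~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

Throughout, $M$ is a closed connected smooth manifold of dimension $n\ge2$, and $g$ is a Riemannian metric on $M$ of class $C^\beta$ with $0<\beta\le2$. We write $C^s$ for the usual space when $s$ is an integer and for the H\"older space otherwise.

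\subsection{Isometric embeddings}

For $u:M\to\R^N$, let $u^\sharp=\langle du,du\rangle$ be the induced quadratic form. The map is \emph{isometric} if $u^\sharp=g$, and \emph{short} if $g-u^\sharp$ is positive definite. By Whitney's theorems, $M$ embeds smoothly in $\R^{2n}$, and embeddings are $C^1$-dense among maps to $\R^N$ when $N\ge2n+1$. We use the following result only to start our iteration.

\begin{theorem}[\citealp{nash54,kuiper55}]\label{thm:nash}
Let $M$ carry a continuous Riemannian metric and let $N>n$. Every smooth short embedding $M\to\R^N$ is a uniform limit of $C^1$ isometric embeddings.
\end{theorem}

\subsection{Trigonometric features and bottlenecks}

Put $d=2n$ and fix a smooth embedding $x:M\to\R^d$. Lengths of tensors and the connection $\nabla$ refer to the smooth metric $x^\sharp$. Let $\omega_1,\dots,\omega_P\in\Z^d$ be the standard basis vectors together with the sums of two distinct ones. The matrices $\omega_p\omega_p^T$ form a basis of the symmetric matrices. Define
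\[
\phi_p=\omega_p\cdot x,\qquad h_*=\sum_p d\phi_p^2 .
\]
A symmetric 2-tensor $e$ on $M$ extends at each point to $\R^d$ by orthogonal projection onto the tangent space. Expanding in the basis gives
\begin{equation}\label{eq:expand}
e=\sum_p\ell_p(e)\,d\phi_p^2,
\end{equation}
where each $\ell_p$ is pointwise linear with smooth coefficients. We identify $\C$ with $\R^2$, so that the cosine and sine doublet is $e^{it}$.

\begin{remark}\label{rem:doublet}
For real functions $b,\phi$ and a number $\lambda>0$,
\[
\big(\lambda^{-1}b\,e^{i\lambda\phi}\big)^\sharp=b^2d\phi^2+\lambda^{-2}db^2 .
\]
\end{remark}
\begin{proof}
The differential is $(\lambda^{-1}db+ib\,d\phi)e^{i\lambda\phi}$.
\end{proof}

The right side does not oscillate at frequency $\lambda$. A Gaussian weight matrix, as in \citet{lu22}, would preserve the metric of an array of doublets in expectation, but each sample would create oscillating cross terms. We will remove these terms by gating the features and choosing weights in $\{0,1\}$.

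\subsection{Scaled norms and smoothing}

For a tensor field $f$, possibly vector valued, and $\mu\ge1$, put
\[
\|f\|_{k,\mu}=\sum_{j=0}^k\mu^{-j}\sup|\nabla^jf| .
\]
We need only $k\le4$. Up to a constant, the norm of a product is at most the product of the norms. Moreover,
\begin{equation}\label{eq:norms}
\|\nabla f\|_{k,\mu}\le\mu\|f\|_{k+1,\mu},\qquad
\|f\|_{k,\lambda}\le\|f\|_{k,\mu}\le(\lambda/\mu)^k\|f\|_{k,\lambda}\quad(\lambda\ge\mu).
\end{equation}
By the chain rule, bounds in these norms pass to square roots of functions and inverses of positive matrices that are bounded below.

Let $S_\mu$ be mollification at scale $1/\mu$, defined by a fixed partition of unity, charts, and an even kernel of small support. For integers $0\le t\le4$ it obeys the standard estimates
\begin{equation}\label{eq:smooth}
\begin{aligned}
\|S_\mu f\|_{C^t}&\le C\mu^{t-s}\|f\|_{C^s}&&(0\le s\le t),\\
\|f-S_\mu f\|_{C^t}&\le C\mu^{t-s}\|f\|_{C^s}&&(t\le s\le t+2).
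\end{aligned}
\end{equation}
Constants $C$ may depend on $M,g,x,N$, on the exponents, and on the gates fixed in Lemma~\ref{lem:gates}. They never depend on amplitudes, frequencies, the index of a layer, or the objects $K,\sigma,\delta_0,u_0,\mu_0$ chosen in Sec.~\ref{sec:deep}.

\section{Shallow trigonometric network with an exact bottleneck}\label{sec:shallow}

We confine the feature with direction $\omega_p$ to thin periodic slabs perpendicular to $\omega_p$. Slabs of different directions must intersect, but in general position at most $d$ of them meet at a point. We first show that $d$ output channels can then be shared without collisions. Next we show that the confinement costs only a second-order error.

\subsection{Routing the features}

\begin{lemma}\label{lem:gates}
Let $\mathbb T=\R^d/\Z^d$. There are smooth functions $\psi_{p,c}:\mathbb T\to\R$, for $1\le p\le P$ and $1\le c\le d$, and smooth functions $\rho_p$ on $\R/\Z$ with mean one, such that
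\begin{enumerate}
\item[(a)] for each channel $c$, the supports of $\psi_{1,c},\dots,\psi_{P,c}$ are pairwise disjoint;
\item[(b)] $\sum_c\psi_{p,c}(y)^2=\rho_p(\omega_p\cdot y)$ for all $p$ and $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $t_p\in\R/\Z$, smooth functions $f_{p,c}$ on $\mathbb T$, and real numbers $\tau_{p,c}$, define the compact sets
\begin{align*}
Y_p&=\{y:\omega_p\cdot y=t_p\},\\
F_{p,c}&=\{y\in Y_p: f_{p,c}(y)+\tau_{p,c}\ge f_{p,c'}(y)+\tau_{p,c'}\text{ for all }c'\}.
\end{align*}
Clearly $\bigcup_cF_{p,c}=Y_p$. We choose the data by induction so that $F_{p,c}\cap F_{p',c}=\emptyset$ whenever $p\ne p'$.

Suppose this is done for the indices $p<r$. Disjointness survives small changes of the parameters $t_p,\tau_{p,c}$, since otherwise a limit of common points would be a common point for the original parameters. Regard $t_r$ as one more parameter. We claim that, for almost all parameter values, no $y\in Y_r$ lies in $\bigcup_{p<r}F_{p,c}$ for every $c$.

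Such a $y$ gives a map $c\mapsto p(c)<r$ with $y\in F_{p(c),c}$. For $p$ in the range of this map, let $c_p$ be its least preimage. Then
\begin{align*}
t_r&=\omega_r\cdot y,\\
t_p&=\omega_p\cdot y&&\text{for $p$ in the range},\\
\tau_{p,c}-\tau_{p,c_p}&=f_{p,c_p}(y)-f_{p,c}(y)&&\text{for }p=p(c),\ c\ne c_p .
\end{align*}
There is one equation for $r$ and one for each channel, hence $d+1$ in all. The left sides are independent linear functions of the parameters. The right sides form a smooth map of the $d$-dimensional variable $y$, whose image has measure zero in dimension $d+1$. So the parameters lie in a null set. There are finitely many maps $c\mapsto p(c)$, and the claim follows.

Perturb the parameters accordingly. The open sets $U_c=\mathbb T\setminus\bigcup_{p<r}F_{p,c}$ now cover $Y_r$. Take $\tau_{r,c}=0$ and smooth functions $f_{r,c}\ge0$, vanishing outside $U_c$, whose sum is positive on $Y_r$. At a point of $F_{r,c}$ the value $f_{r,c}$ is the largest of the $d$ values, so it is positive. Thus $F_{r,c}\subset U_c$, which completes the induction.

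Choose open sets $O_{p,c}\supset F_{p,c}$, pairwise disjoint for each fixed $c$. By compactness there is a closed interval $I_p$ centered at $t_p$ such that the slab $\{y:\omega_p\cdot y\in I_p\}$ lies in $\bigcup_cO_{p,c}$. Take smooth $\chi_{p,c}$, supported in $O_{p,c}$, with $\sum_c\chi_{p,c}^2=1$ on this slab. Take a smooth $\kappa_p$, supported in $I_p$, with $\int\kappa_p^2=1$. Then $\psi_{p,c}(y)=\kappa_p(\omega_p\cdot y)\chi_{p,c}(y)$ and $\rho_p=\kappa_p^2$ have the stated properties.
\end{proof}

The gates may have very large derivatives. This does no harm, because they are fixed once and only rescaled afterwards.

\subsection{The metric of a gated layer}

Three frequencies occur in a layer. The defect to be corrected varies at frequency $\mu_-$, the gates at frequency $\mu$, and the doublets at frequency $\lambda$. We write $\sym B(X,Y)=\frac12(B(X,Y)+B(Y,X))$.

\begin{lemma}\label{lem:layer}
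There is a constant $\eta\in(0,1]$ with the following property. Let $\delta>0$ and $1\le\mu_-\le\mu$, and let $e$ be a $C^2$ symmetric 2-tensor with $\|e\|_{2,\mu_-}\le2\eta\delta$. Then there are smooth symmetric 2-tensors $h_1,\dots,h_d$, a smooth 1-form $w$, and, for every $\lambda\ge\mu$, smooth functions $v_1^\lambda,\dots,v_d^\lambda:M\to\C$, such that
\begin{align}
\|v_c^\lambda\|_{4,\lambda}\le C\sqrt\delta/\lambda,\qquad \|w\|_{3,\mu}&\le C\delta/\mu,\label{eq:size}\\
\|(v_c^\lambda)^\sharp-h_c\|_{2,\mu}&\le C\delta(\mu/\lambda)^2,\label{eq:channel}\\
\Big\|\sum_ch_c+2\sym\nabla w-\delta h_*-e\Big\|_{2,\mu}&\le C\delta\big[(\mu_-/\mu)^2+\mu^{-1}\big].\label{eq:total}
\end{align}
\end{lemma}

\begin{proof}
Put $a_p=\delta+S_\mu\ell_p(e)$. We have $\|\ell_p(e)\|_{C^0}\le C\eta\delta$ and $\|\ell_p(e)\|_{C^2}\le C\delta\mu_-^2$. Fix $\eta$ so small that $\delta/2\le a_p\le2\delta$. By Eq.~(\ref{eq:smooth}),
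\begin{equation}\label{eq:amp}
\begin{gathered}
\|a_p\|_{4,\mu}\le C\delta,\qquad\|\nabla^2a_p\|_{2,\mu}\le C\delta\mu_-^2,\\
\|a_p-\delta-\ell_p(e)\|_{2,\mu}\le C\delta(\mu_-/\mu)^2 .
\end{gathered}
\end{equation}
Set $b_{p,c}=\sqrt{a_p}\,\psi_{p,c}(\mu x)$, so that $\|b_{p,c}\|_{4,\mu}\le C\sqrt\delta$. The layer is
\begin{equation}\label{eq:layer}
v_c^\lambda=\frac1\lambda\sum_pb_{p,c}\,e^{i\lambda\phi_p},\qquad h_c=\sum_pb_{p,c}^2\,d\phi_p^2 .
\end{equation}
The bound on $v_c^\lambda$ follows from $\|e^{i\lambda\phi_p}\|_{4,\lambda}\le C$. The summands of $v_c^\lambda$ have disjoint supports by Lemma~\ref{lem:gates}(a). Remark~\ref{rem:doublet} therefore gives the exact identity
\[
(v_c^\lambda)^\sharp=h_c+\lambda^{-2}\sum_pdb_{p,c}^2 ,
\]
which proves Eq.~(\ref{eq:channel}).

By Lemma~\ref{lem:gates}(b), $\sum_ch_c=\sum_pa_p\rho_p(\mu\phi_p)\,d\phi_p^2$. Since $\rho_p$ has mean one, there is a smooth periodic function $\Gamma_p$ with $\Gamma_p''=1-\rho_p$. Define
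\[
2w=\sum_p\Big[\mu^{-1}a_p\,\Gamma_p'(\mu\phi_p)\,d\phi_p-\mu^{-2}\,\Gamma_p(\mu\phi_p)\,da_p\Big].
\]
The bound on $w$ follows from Eq.~(\ref{eq:amp}). In $2\sym\nabla w$, the two terms containing $\sym(da_p\otimes d\phi_p)$ cancel. Hence
\[
\sum_ch_c+2\sym\nabla w=\sum_p\Big[a_p\,d\phi_p^2+\mu^{-1}a_p\Gamma_p'(\mu\phi_p)\nabla^2\phi_p-\mu^{-2}\Gamma_p(\mu\phi_p)\nabla^2a_p\Big].
\]
Subtract $\delta h_*+e$ using Eq.~(\ref{eq:expand}). The three estimates in Eq.~(\ref{eq:amp}) then give Eq.~(\ref{eq:total}).
\end{proof}

Eq.~(\ref{eq:layer}) is a trigonometric layer with $Pd$ gated doublets and a $\{0,1\}$ weight matrix into $\C^d=\R^{4n}$. Its errors are quadratic in the frequency ratios, and they vary only at frequency $\mu$. These two facts will allow $\alpha$ to approach one.

\section{Deep trigonometric network}\label{sec:deep}

We stack the layers in residual form. The output of each layer is added in directions normal to an initial embedding $u_0$, and its amplitudes are computed from the defect left by the earlier layers.

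\subsection{Adding one layer}

The next lemma realizes the 1-form $w$ by a small, nearly tangential displacement $\zeta$. It also isolates the only significant interaction between different layers.

\begin{lemma}\label{lem:step}
For every $C_0$ there are $\sigma_0\in(0,1]$ and $C$ such that the following holds for $0<\sigma\le\sigma_0$. Let $u_0:M\to\R^N$ be smooth with $g/2\le u_0^\sharp\le2g$. Let $s_0\ge s_1\ge\dots>0$ and $\lambda_i\ge1$ satisfy
\begin{equation}\label{eq:hyp1}
\sum_is_i\le\sigma^2,\qquad s_{i+1}\lambda_{i+1}\ge2s_i\lambda_i,\qquad\|u_0\|_{C^4}\le\sigma s_0\lambda_0 .
\end{equation}
Fix $j\ge0$. Let $V_0,\dots,V_j$ be smooth fields normal to $u_0$, let $\zeta_0,\dots,\zeta_{j-1}:M\to\R^N$ be smooth, and let $w$ be a smooth 1-form, with
\begin{equation}\label{eq:hyp2}
\|V_i\|_{4,\lambda_i}\le C_0\frac{s_i}{\lambda_i},\qquad
\|\zeta_i\|_{3,\lambda_i}\le\sigma\frac{s_i}{\lambda_i},\qquad
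\|w\|_{3,\lambda_j}\le\sigma^2\frac{s_j}{\lambda_j}.
\end{equation}
Put $u_j=u_0+\sum_{i<j}(V_i+\zeta_i)$. Then there is a smooth $\zeta_j$ with $\|\zeta_j\|_{3,\lambda_j}\le\sigma s_j/\lambda_j$ such that $u_{j+1}=u_j+V_j+\zeta_j$ satisfies
\begin{equation}\label{eq:step}
u_{j+1}^\sharp-u_j^\sharp=V_j^\sharp+2\sym\nabla w-2\sum_{i<j}\langle\nabla^2V_i,V_j\rangle+r_j,
\qquad\|r_j\|_{2,\lambda_j}\le C\sigma s_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $s=s_j$, $\lambda=\lambda_j$ and $Z=\sum_{i<j}\zeta_i$. The $\lambda_i$ increase and $\sum_{i<j}s_i\lambda_i\le s\lambda$, so
\[
\|Z\|_{C^1}\le C\sigma^2,\qquad\|Z\|_{C^2}\le C\sigma s\lambda,\qquad\|Z\|_{C^3}\le C\sigma s\lambda^2 .
\]
We mollify only this part of $u_j$. Put $\bar u=u_0+\sum_{i<j}V_i+S_\lambda Z$ and $A=d\bar u$. Eqs.~(\ref{eq:norms}), (\ref{eq:smooth}), (\ref{eq:hyp1}) and (\ref{eq:hyp2}) give
\begin{equation}\label{eq:ubar}
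\begin{aligned}
\|A-du_0\|_{3,\lambda}&\le C\sigma^2,&\|d(Z-S_\lambda Z)\|_{2,\lambda}&\le C\sigma s,\\
\|\nabla^2\bar u\|_{2,\lambda}&\le Cs\lambda,&\|\nabla^2(u_0+S_\lambda Z)\|_{2,\lambda}&\le C\sigma s\lambda .
\end{aligned}
\end{equation}
Also $\|du_0\|_{3,\lambda}\le\sup|du_0|+C\lambda^{-1}\|u_0\|_{C^4}\le C$. For small $\sigma_0$ we get $A^TA\ge g/4$, and hence $\|A(A^TA)^{-1}\|_{3,\lambda}\le C$. Define
\[
\zeta_j=A(A^TA)^{-1}\big(w-A^TV_j\big).
\]
Since $V_j$ is normal to $u_0$, we have $A^TV_j=(A-du_0)^TV_j$. Thus $\|\zeta_j\|_{3,\lambda}\le C\sigma^2s/\lambda$, which is at most $\sigma s/\lambda$ for small $\sigma_0$.

The increment $z=V_j+\zeta_j$ satisfies $\langle d\bar u,z\rangle=w$. Differentiation gives
\[
\sym\langle d\bar u,dz\rangle=\sym\nabla w-\langle\nabla^2\bar u,z\rangle .
\]
As $u_j=\bar u+(Z-S_\lambda Z)$, the identity in Eq.~(\ref{eq:step}) holds with
\begin{align*}
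r_j={}&(z^\sharp-V_j^\sharp)+2\sym\langle d(Z-S_\lambda Z),dz\rangle\\
&-2\langle\nabla^2\bar u,\zeta_j\rangle-2\langle\nabla^2(u_0+S_\lambda Z),V_j\rangle .
\end{align*}
By Eq.~(\ref{eq:ubar}) and the bounds on $V_j$ and $\zeta_j$, each of the four terms has $\|\cdot\|_{2,\lambda}$ norm at most $C\sigma s^2$.
\end{proof}

\subsection{Initialization and the infinite-depth limit}\label{sec:scheme}

Both embedding theorems use the following scheme. Fix a smooth short embedding $f:M\to\R^N$, an accuracy $\epsilon>0$, and an exponent $\gamma$ with $\alpha<\gamma<\beta/2$. We choose, \emph{in this order},
\[
K\text{ large},\qquad\sigma\text{ small},\qquad\delta_0\text{ small},\qquad u_0\text{ and its frames},\qquad\mu_0\text{ large}.
\]
Each choice may depend on the earlier ones. Put
\[
\delta_q=\delta_0K^{-2\gamma q},\qquad\mu_q=\mu_0K^q,\qquad g_q=S_{\mu_q}g,
\]
and assume $K^{2\gamma}\ge2$.

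For small $\delta_0$, the map $f$ is short for the metric $g-\delta_0h_*$. Apply Theorem~\ref{thm:nash} to this metric and approximate the result in $C^1$ by a smooth map. This gives a smooth embedding $u_0$ with
\[
\|u_0-f\|_{C^0}<\epsilon/2,\qquad\|g-\delta_0h_*-u_0^\sharp\|_{C^0}\le\delta_0^2,\qquad g/2\le u_0^\sharp\le2g .
\]
The \emph{frames} are finitely many smooth fields $\nu$ of real-linear maps from a Euclidean space into the normal spaces of $u_0$, with operator norm at most one. They will be specified in each theorem. Let $\Lambda\ge1$ bound the $C^4$ norms of $u_0$ and of the frames. We take $\mu_0$ so large that
\begin{equation}\label{eq:mu0}
\Lambda\le\sigma\sqrt{\delta_0}\,\mu_0,\qquad\mu_0^{-\beta}\le\sigma\delta_0 .
\end{equation}
In particular $\mu_0^{-1}\le\sigma$. Two consequences will be used. First, if $V=\nu v$ with $\|v\|_{4,\lambda}\le Cs/\lambda$ and $\lambda\ge\mu_0$, the product rule gives
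\begin{equation}\label{eq:frame}
\|V\|_{4,\lambda}\le C_0\frac s\lambda,\quad
\|dV-\nu\,dv\|_{2,\lambda}\le C\sigma s,\quad
\|\nabla^2V-\nu\nabla^2v\|_{2,\lambda}\le C\Lambda s .
\end{equation}
We apply this to outputs of Lemma~\ref{lem:layer}, which fixes the constant $C_0$ for Lemma~\ref{lem:step} independently of all five choices. Second, Eq.~(\ref{eq:smooth}) gives $\|g_{q+1}-g_q\|_{C^t}\le C\mu_{q+1}^t\mu_q^{-\beta}$ for $t=0,1,2$. Since $\beta>2\gamma$,
\begin{equation}\label{eq:gq}
\|g_{q+1}-g_q\|_{2,\mu_{q+1}}\le C\sigma\delta_q .
\end{equation}

The network is built in stages of $L$ layers each, where $L$ is fixed. Stage $q$ consists of the layers $qL\le j<(q+1)L$, with $s_j=\sqrt{\delta_q}$ and $\mu_q\le\lambda_j\le\mu_{q+2}$. The first condition of Eq.~(\ref{eq:hyp1}) holds for small $\delta_0$, and the third follows from Eq.~(\ref{eq:mu0}). The estimate to be propagated is
\begin{equation}\label{eq:defect}
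e_q:=g_q-\delta_qh_*-u_{qL}^\sharp,\qquad\|e_q\|_{2,\mu_q}\le\eta\delta_q .
\end{equation}
Given this estimate, Lemma~\ref{lem:layer} applies with
\begin{equation}\label{eq:input}
e=e_q,\qquad\delta=\delta_q-\delta_{q+1}\in[\delta_q/2,\delta_q],\qquad\mu_-=\mu_q ,
\end{equation}
and the next defect is
\begin{equation}\label{eq:next}
e_{q+1}=(g_{q+1}-g_q)-\big[u_{(q+1)L}^\sharp-u_{qL}^\sharp-\delta h_*-e_q\big].
\end{equation}

\begin{lemma}\label{lem:limit}
With the parameters chosen in the order above, Eq.~(\ref{eq:defect}) holds for $q=0$. If all layers are added by Lemma~\ref{lem:step} and Eq.~(\ref{eq:defect}) holds for every $q$, then $u_j$ converges in $C^{1,\alpha}$ to an isometric embedding $u$ with $\|u-f\|_{C^0}<\epsilon$.
\end{lemma}

\begin{proof}
The tensor $\hat g=\delta_0h_*+u_0^\sharp$ is smooth and does not depend on $\mu_0$. From $e_0=S_{\mu_0}(g-\hat g)+(S_{\mu_0}\hat g-\hat g)$ we get
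\[
\|e_0\|_{2,\mu_0}\le C\delta_0^2+C\mu_0^{-2}\|\hat g\|_{C^2}.
\]
This is at most $\eta\delta_0$ when $\delta_0$ is small and then $\mu_0$ is large.

We have $\|u_{j+1}-u_j\|_{C^k}\le Cs_j\lambda_j^{k-1}$ for $k=0,1,2$. By interpolation, a layer of stage $q$ has $C^{1,\alpha}$ norm at most $C\sqrt{\delta_q}\,\mu_{q+2}^\alpha$. These bounds are summable because $\alpha<\gamma$. The limit $u$ is isometric because $g_q\to g$ and $e_q\to0$ uniformly. Moreover,
\[
\|u-u_0\|_{C^1}\le C\sigma^2,\qquad\|u-u_0\|_{C^0}\le C/\mu_0 .
\]
The second bound gives $\|u-f\|_{C^0}<\epsilon$ for large $\mu_0$.

It remains to prove injectivity. Since $u_0^\sharp\ge g/2$, there are $c_1>0$, independent of $u_0$, and $r>0$, depending on $u_0$, such that $|u_0(y)-u_0(y')|\ge c_1\,{\rm dist}(y,y')$ whenever ${\rm dist}(y,y')\le r$. The map $u$ separates such pairs once $C\sigma^2<c_1$. On the remaining pairs, $|u_0(y)-u_0(y')|$ has a positive lower bound, so $u$ separates them when $\mu_0$ is large.
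\end{proof}

\subsection{Every exponent below one}

Consecutive layers will write into different blocks of normal directions, and a block is reused after $T$ layers. The interaction term in Eq.~(\ref{eq:step}) then involves, to leading order, only layers that are at least $T$ steps old.

\begin{theorem}\label{thm:main}
Let $T\ge1$ be an integer, and suppose that
\[
N\ge(4T+2)n,\qquad0<\alpha<\min\Big\{\frac\beta2,\ \frac T{T+4}\Big\}.
\]
Then every smooth short map $(M,g)\to\R^N$ is a uniform limit of $C^{1,\alpha}$ isometric embeddings. In particular, if $g$ is $C^2$ and $0<\alpha<1$, then $(M,g)$ has a $C^{1,\alpha}$ isometric embedding in a Euclidean space of dimension at most $16n/(1-\alpha)$.
\end{theorem}

\begin{proof}
Since $N\ge2n+1$, we may assume that the short map is an embedding. Choose $\gamma$ with $\alpha<\gamma<\min\{\beta/2,T/(T+4)\}$. Then $T(1-\gamma)>4\gamma$, so there is a $\theta$ with
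\begin{equation}\label{eq:theta}
\gamma<\theta<1,\qquad T(1-\gamma)>2\gamma+2\theta .
\end{equation}
We use the scheme of Sec.~\ref{sec:scheme} with $L=1$ and $\lambda_q=K^\theta\mu_{q+1}$. The numbers $s_q\lambda_q$ grow with ratio $K^{1-\gamma}$, which we take to be at least $2$. Thus Eq.~(\ref{eq:hyp1}) holds.

A vector bundle of rank greater than $n$ over $M$ has a nowhere vanishing section. The normal bundle of $u_0$ has rank at least $n+4nT$, so it has $4nT$ smooth orthonormal sections. Group them into isometric frames $\nu_0,\dots,\nu_{T-1}$, defined on $\C^d$, with mutually orthogonal ranges. Extend the index periodically, $\nu_{q+T}=\nu_q$.

Assume Eq.~(\ref{eq:defect}) at stage $q$. Apply Lemma~\ref{lem:layer} with the data in Eq.~(\ref{eq:input}) and $\mu=\mu_{q+1}$. Put
\[
v_q=(v_1^{\lambda_q},\dots,v_d^{\lambda_q}),\qquad V_q=\nu_qv_q .
\]
By Eq.~(\ref{eq:size}), $\|w\|_{3,\lambda_q}\le CK^\theta\sqrt{\delta_0}\,s_q/\lambda_q$, which is at most $\sigma^2s_q/\lambda_q$ for small $\delta_0$. Together with Eq.~(\ref{eq:frame}), this allows us to define $u_{q+1}$ by Lemma~\ref{lem:step}.

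Since $\nu_q$ is isometric, Eq.~(\ref{eq:frame}) gives $\|V_q^\sharp-v_q^\sharp\|_{2,\lambda_q}\le C\sigma\delta_q$. Next, $\langle\nu_i\nabla^2v_i,V_q\rangle$ vanishes unless $i\equiv q\pmod T$. The last estimate of Eq.~(\ref{eq:frame}) therefore yields
\begin{align*}
\Big\|\sum_{i<q}\langle\nabla^2V_i,V_q\rangle\Big\|_{2,\lambda_q}
&\le C\frac{s_q}{\lambda_q}\Big(\Lambda\sum_{i<q}s_i+\sum_{i\le q-T}s_i\lambda_i\Big)\\
&\le C\delta_q\big(\sigma+K^{-T(1-\gamma)}\big),
\end{align*}
where we used $\Lambda\le\sigma s_0\lambda_0\le\sigma s_q\lambda_q$. Passing from $\|\cdot\|_{2,\lambda_q}$ to $\|\cdot\|_{2,\mu_{q+1}}$ costs a factor $K^{2\theta}$. So Eq.~(\ref{eq:step}) gives
\[
\|u_{q+1}^\sharp-u_q^\sharp-v_q^\sharp-2\sym\nabla w\|_{2,\mu_{q+1}}\le C\delta_qK^{2\theta}\big(\sigma+K^{-T(1-\gamma)}\big).
\]
Eqs.~(\ref{eq:channel}) and (\ref{eq:total}) are already stated in the latter norm, and they give
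\[
\|v_q^\sharp+2\sym\nabla w-\delta h_*-e_q\|_{2,\mu_{q+1}}\le C\delta_q\big(K^{-2\theta}+K^{-2}+\sigma\big).
\]
Insert these two estimates and Eq.~(\ref{eq:gq}) into Eq.~(\ref{eq:next}), and divide by $\delta_{q+1}=K^{-2\gamma}\delta_q$:
\[
\frac{\|e_{q+1}\|_{2,\mu_{q+1}}}{\delta_{q+1}}\le
C\big(K^{2\gamma-2}+K^{2\gamma-2\theta}+K^{2\gamma+2\theta-T(1-\gamma)}\big)+CK^{2\gamma+2\theta}\sigma .
\]
By Eq.~(\ref{eq:theta}), the three exponents in parentheses are negative. Choosing $K$ large and then $\sigma$ small makes the right side at most $\eta$, uniformly in $q$. This closes the induction, and Lemma~\ref{lem:limit} gives the embedding.

For the last assertion, start from a constant map and take $T=\lfloor4\alpha/(1-\alpha)\rfloor+1$. Then $\alpha<T/(T+4)$, and $4T+2\le(6+10\alpha)/(1-\alpha)\le16/(1-\alpha)$.
\end{proof}

For a $C^2$ metric, dimension $6n$ thus gives every $\alpha<1/5$, dimension $22n$ gives every $\alpha<5/9$, and dimension $146n$ gives every $\alpha<9/10$.

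\section{Whitney's dimension}\label{sec:whitney}

In $\R^{2n}$ the bottleneck does not fit in the normal space, and the normal bundle need not be trivial. Both difficulties are overcome by dividing a stage into a number of layers that does not depend on $n$.

\begin{theorem}\label{thm:whitney}
Let $0<\alpha<\min\{\beta/2,1/49\}$. Every smooth short embedding $(M,g)\to\R^{2n}$ is a uniform limit of $C^{1,\alpha}$ isometric embeddings. In particular, $(M,g)$ has a $C^{1,\alpha}$ isometric embedding in $\R^{2n}$.
\end{theorem}

\begin{proof}
Put $L=24$ and $\theta=1/(2L+1)$, and choose $\gamma$ with $\alpha<\gamma<\min\{\beta/2,\theta\}$. We again use the scheme of Sec.~\ref{sec:scheme}.

Let $m=\lceil n/4\rceil$. For $n\ge2$ we have $2m\le n$ and $3(n-2m+1)>n$. The non-injective linear maps $\R^{2m}\to\R^n$ form a finite union of submanifolds of codimension at least $n-2m+1$. By transversality, among three generic bundle maps from $M\times\R^{2m}$ to the normal bundle of $u_0$, at least one is injective at every point. Orthonormalize each map on the open set where it is injective. Multiply by smooth functions $\chi_a$, supported in these sets, with $\sum_a\chi_a^2=1$. We obtain frames $\nu_1,\nu_2,\nu_3$ on $\C^m$ with $\nu_a^T\nu_a=\chi_a^2I$.

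Divide the $d=2n$ channels into eight groups $J$, possibly empty, of at most $m$ channels each. Number the $24$ pairs $(a,J)$ by $l=1,\dots,L$. Assume Eq.~(\ref{eq:defect}) at stage $q$, and apply Lemma~\ref{lem:layer} with the data in Eq.~(\ref{eq:input}) and $\mu=K^\theta\mu_q$. For the $l$-th layer of the stage, with index $j=qL+l-1$, put
\[
\lambda_j=K^{(2l+1)\theta}\mu_q,\qquad V_j=\nu_a\,(v_c^{\lambda_j})_{c\in J},
\]
padding the vector with zeros if necessary. The ratio of consecutive numbers $s_j\lambda_j$ is $K^{2\theta}$ within a stage and $K^{3\theta-\gamma}\ge K^{2\theta}$ between stages. So Eq.~(\ref{eq:hyp1}) holds for large $K$. Apply Lemma~\ref{lem:step} with the 1-form $w$ for $l=1$ and with the zero form for $l>1$. This is allowed for small $\delta_0$, since $\|w\|_{3,\lambda_j}\le CK^{2\theta}\sqrt{\delta_0}\,s_j/\lambda_j$ when $l=1$.

The growth of $s_j\lambda_j$ alone now gives
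\[
\Big\|\sum_{i<j}\langle\nabla^2V_i,V_j\rangle\Big\|_{2,\lambda_j}\le C\frac{s_j}{\lambda_j}\sum_{i<j}s_i\lambda_i\le CK^{-2\theta}\delta_q .
\]
Eqs.~(\ref{eq:frame}) and (\ref{eq:channel}) give
\[
\Big\|V_j^\sharp-\chi_a^2\sum_{c\in J}h_c\Big\|_{2,\lambda_j}\le C\delta_q\big(\sigma+K^{-4\theta}\big).
\]
The tensors $\chi_a^2\sum_{c\in J}h_c$ add up to $\sum_ch_c$ over the stage. All frequencies of the stage are at most $\mu_{q+1}$, so every estimate remains valid in $\|\cdot\|_{2,\mu_{q+1}}$. Summing Eq.~(\ref{eq:step}) over the stage and using Eqs.~(\ref{eq:total}), (\ref{eq:gq}) and (\ref{eq:next}), we find
\[
\frac{\|e_{q+1}\|_{2,\mu_{q+1}}}{\delta_{q+1}}\le CK^{2\gamma-2\theta}+CK^{2\gamma}\sigma .
\]
This is at most $\eta$ when $K$ is large and then $\sigma$ is small, and Lemma~\ref{lem:limit} applies. Finally, a small multiple of $x$ is a short embedding in $\R^{2n}$, which gives the last assertion.
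\end{proof}

\section{The endpoint}\label{sec:endpoint}

Theorem~\ref{thm:main} has no analogue at $\alpha=1$. The reason is the classical parameter count in the Gauss equation, which we include for completeness.

\begin{remark}
Every $M$ carries a smooth metric with no $C^{1,1}$ isometric immersion in $\R^N$ for $N<n(n-1)/6$.
\end{remark}

\begin{proof}
In local coordinates, a smooth map $u$ with $h=u^\sharp$ satisfies
\[
\tfrac12\big(\partial_{jk}h_{il}+\partial_{il}h_{jk}-\partial_{jl}h_{ik}-\partial_{ik}h_{jl}\big)
=\langle\partial_{ik}u,\partial_{jl}u\rangle-\langle\partial_{il}u,\partial_{jk}u\rangle .
\]
By mollification this holds in distributions for $u\in C^{1,1}$, and hence almost everywhere if $h$ is smooth. Let $N$ be the largest integer below $n(n-1)/6$. The right side is a polynomial map of $Nn(n+1)/2$ variables into the space of algebraic curvature tensors, which has the larger dimension $n^2(n^2-1)/12$. Some tensor $R$ is therefore not a value of this map. Take a metric which, in a small chart, is Euclidean plus a homogeneous quadratic polynomial and has curvature $R$ at the origin. The left side then equals $R$ throughout the chart, so no such $u$ exists.
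\end{proof}

\section{Related work}\label{sec:related}

The closest result to Theorem~\ref{thm:main} is that of \citet{kallen78}, who obtained $C^{1,\alpha}$ isometric embeddings of $C^\beta$ metrics for $\alpha<\beta/2$. His construction assigns separate normal directions to all the primitive metrics $d\phi_p^2$. Related schemes in quadratic codimension were used by \citet{delellis20}. For the Monge--Amp\`ere system, which is the small-slope model of the problem, \citet{lewicka} reached $\alpha<1/(1+n(n+1)/k)$ in codimension $k$, and \citet{chil26} reached every $\alpha<1$ in codimension $n(n+1)/2-n+1$.

In codimension one, \citet{conti12} proved the local result for $\alpha<1/(1+n+n^2)$ that had been announced by Borisov. This was improved by \citet{chi25}, and to order $1/n$ by \citet{inauen26}. In $\R^{2n}$, \citet{cao25} obtained $\alpha<1/(n+2)$ for $n\ge3$. Theorem~\ref{thm:whitney} improves their exponent when $n\ge48$.

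Several of our ingredients are borrowed. Remark~\ref{rem:doublet} is the identity behind the spirals of \citet{nash54}, and the use of mollification against the loss of derivatives follows \citet{kallen78} and \citet{conti12}. Tangential correctors like the two-term form $w$ appear in Lewicka's work on the Monge--Amp\`ere system and in the iterated integration by parts of \citet{chi25}. Using the normal directions cyclically is an idea of \citet{lewicka}. Separating oscillations by their supports is the principle of the Mikado flows of \citet{daneri17}. Those are supported in tubes, which can be made disjoint, whereas our slabs necessarily cross. The counting in Lemma~\ref{lem:gates} is in the spirit of the covers of \citet{ostrand65}. The new step is to confine the features to slabs and to let each feature change channel along its slab, so that the crossings cost only $O(n)$ dimensions.

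Trigonometric features for kernels were introduced by \citet{rahimi07} and stacked by \citet{cutajar17}. Bottlenecks in wide networks were studied by \citet{agrawal20}. From \citet{lu22} we take the architecture and the view that a narrow output can carry the second-order structure of a wide layer of doublets. Our weights are deterministic, and the proofs do not use their covariance formulas.

\section{Conclusion}\label{sec:conclusion}

For every $\alpha<1$, the dimension needed for $C^{1,\alpha}$ isometric embeddings of closed $n$-manifolds grows linearly in $n$, and at $\alpha=1$ it grows quadratically. The $n(n+1)/2$ components of a metric determine how many features a layer needs, while the ambient dimension has to accommodate only the features that are active at one point. We have not optimized the constants $16$ and $49$. We do not know whether the factor $1/(1-\alpha)$ can be replaced by an absolute constant, and our results do not address the critical exponent in codimension one.

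\end{document}
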